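\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Act}{\llbracket\Sigma\rrbracket}
\newcommand{\SG}{\Sigma{\scriptstyle\Gamma}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}

\begin{document}

\title{Rectangles and Continuity in\\ Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of a Theorem of Klein and Rendsvig}
\institute{}
\maketitle

\begin{abstract}
Klein and Rendsvig showed that a saturated modal space of a sound, compact,
normal modal logic, equipped with any of their weighted metrics and acted on
by a clean map, is a topological dynamical system. Clean maps are total maps
given by product update with possibly infinite action models that have
finitely many preconditions up to equivalence. This paper gives a short,
self-contained proof of the full theorem. Continuity follows from one
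observation: the truth set of a formula after the update is a finite union of
rectangles, because the diamond of a rectangle is a rectangle. The proof needs
no $\varepsilon$-$\delta$ estimates, no bisimulations and no action-by-action
translation of formulas.
\end{abstract}

\section{Introduction}

In dynamic epistemic logic, a state of information is a pointed Kripke model
and an event is an action model. Product update combines the two into a new
state of information. Repeating the event thus iterates a map on models.

Topological dynamics has much to say about iterated maps, provided the map is
continuous and the space is compact and metric. In response to a challenge of
van Benthem \cite{vB}, Klein and Rendsvig \cite{KR17} showed that product
update meets these demands. Their main theorem states that if $\Lambda$ is a
compact logic, $\bs X$ a saturated modal space for $\Lambda$, $d$ one of their
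weighted metrics and $\bs f$ a clean map, then $(\bs X_d,\bs f)$ is a
topological dynamical system. The proofs of its ingredients are largely
deferred to the companion paper \cite{KRmetrics}. See also \cite{KR20}.

The difficulty lies in continuity. The original argument constructs a modulus
of continuity for each formula. For \emph{finite} action models, one may
instead use the reduction axioms of \cite{BMS,vBEK}. The theorem, however,
allows infinite action models, where the axiom for the diamond calls for an
infinite disjunction. We treat all actions at once, by collecting the pairs of
a model and an action that make a given formula true after the update. These
pairs form a finite union of rectangles, each with a definable set of models
on one side and an \emph{arbitrary} set of actions on the other. As nothing is
asked of the second side, the number of actions never matters.

\medskip
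Section~\ref{sec:spaces} recalls modal spaces and their metrics.
Section~\ref{sec:top} proves compactness and uses it to identify the metric
topology with the Stone topology. Section~\ref{sec:maps} gives the rectangle
argument and concludes with the theorem. Section~\ref{sec:disc} compares the
proof with its alternatives and notes an extension. Earlier work is credited
where it enters.

\begin{remark}
The framework and the theorem are due to Klein and Rendsvig, but none of their
results is assumed. Beyond elementary definitions, we use two textbook facts
\cite[Thms.~21.6, 26.6]{Munkres}: a uniform limit of continuous real functions
is continuous, and a continuous bijection from a compact space to a Hausdorff
space is a homeomorphism.
\end{remark}

\section{Modal Spaces and Weighted Metrics}\label{sec:spaces}

Fix a countable set $\Phi$ of \textbf{atoms} and a finite set $I$ of
\textbf{agents}. We take diamonds as primitive, so the \textbf{language}
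$\mathcal L$ is
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\lozenge_i\varphi\qquad(p\in\Phi,\ i\in I),
\]
with $\square_i=\neg\lozenge_i\neg$. A \textbf{Kripke model} $M$ has a
countable, non-empty set of states, a relation $R_i$ for each agent and a
valuation. A \textbf{pointed} model $Ms$ singles out a state $s$. Satisfaction
is defined as usual.

Throughout, $X$ is a set of pointed Kripke models and $\Lambda$ is a normal
modal logic that is \textbf{sound} on $X$: its theorems hold in each $x\in X$.
In particular, a finite set of formulas satisfied by some $x\in X$ is
$\Lambda$-consistent. We write $\bs\varphi$ for the class of formulas
$\Lambda$-equivalent to $\varphi$, and $\bs{\mathcal L}_\Lambda$ for the set of
these classes.\footnote{Soundness is what gives $\bs\varphi$ a truth value in
$x$. It is tacit in \cite{KR17} and explicit in \cite[Sec.~4.2]{KRmetrics}.}

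\begin{definition}
For $x\in X$, let $\bs x$ be the set of members of $X$ that satisfy the same
formulas as $x$. The \textbf{modal space} of $X$ is
$\bs X=\{\bs x:x\in X\}$. It is \textbf{saturated} if every
$\Lambda$-consistent set of formulas is satisfied by some $x\in X$. The logic
$\Lambda$ is \textbf{compact} if a set of formulas is $\Lambda$-consistent
whenever all its finite subsets are.
\end{definition}

The distance between two points is the total weight of their disagreements:

\begin{definition}\label{def:metric}
Let $D\subseteq\bs{\mathcal L}_\Lambda$ be \textbf{separating}: if $x,y\in X$
agree on all members of $D$, then $\bs x=\bs y$. Let $w:D\to\mathbb R_{>0}$
have finite sum, and put
\[
d_w(\bs x,\bs y)=\sum_{\bs\varphi\in D}w(\bs\varphi)\,
d_{\bs\varphi}(\bs x,\bs y),
\]
where $d_{\bs\varphi}(\bs x,\bs y)$ is $0$ if $x$ and $y$ agree on $\varphi$
and $1$ otherwise. Write $\mathcal D_{\bs X}$ for the set of all such $d_w$.
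\end{definition}

This covers all the metrics of \cite[Def.~3]{KR17}. There, the truth values of
the members of $D$ must settle every formula by $\Lambda$-entailment, which
makes $D$ separating.\footnote{We read that condition as it is spelled out in
\cite[Sec.~4.2]{KRmetrics}. Nothing hinges on the reading: if $D$ is not
separating, then $d_w$ is not a metric.}

\section{The Topology of Saturated Modal Spaces}\label{sec:top}

The sets $U_\varphi=\{\bs x\in\bs X:x\vDash\varphi\}$ form a basis for the
\textbf{Stone topology} $\mathcal T_S$. Each is clopen, with complement
$U_{\neg\varphi}$. In \cite[Prop.~20]{KRmetrics}, the metric topology is
identified by proving two inclusions. If the standard compactness argument is
given first, one inclusion suffices.

\begin{proposition}\label{prop:space}
Let $\Lambda$ be compact, $\bs X$ saturated and $d\in\mathcal D_{\bs X}$. Then
$\bs X_d=(\bs X,d)$ is a compact metric space whose topology is
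$\mathcal T_S$.
\end{proposition}

\begin{proof}
Suppose no finite subfamily of $\{U_\varphi:\varphi\in F\}$ covers $\bs X$.
Then each finite subset of $\{\neg\varphi:\varphi\in F\}$ is satisfied in $X$,
hence consistent. By compactness of $\Lambda$ and saturation, some $x\in X$
satisfies the whole set, so the family does not cover $\bs X$. Thus
$(\bs X,\mathcal T_S)$ is compact.

The function $d$ is a convergent sum of pseudometrics and separates points, so
it is a metric. Each $d_{\bs\varphi}(\bs x,\cdot)$ is the indicator function
of $U_\varphi$ or $U_{\neg\varphi}$, hence $\mathcal T_S$-continuous. So is
$d(\bs x,\cdot)$, as its series converges uniformly. Open balls therefore
belong to $\mathcal T_S$. The identity $(\bs X,\mathcal T_S)\to\bs X_d$ is thus
a continuous bijection from a compact space to a Hausdorff space, and so a
homeomorphism.\qed
\end{proof}

\section{Clean Maps and Rectangles}\label{sec:maps}

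A \textbf{multi-pointed action model} $\SG$ consists of a countable set $\Act$
of \textbf{actions}, a relation $\mathsf R_i$ on $\Act$ for each agent, a
non-empty set $\Gamma\subseteq\Act$ and, for each action $\sigma$, a
\textbf{precondition} $\pre(\sigma)\in\mathcal L$ and a \textbf{postcondition}
$\post(\sigma)$. The latter is $\top$ or a conjunction of literals.

The \textbf{product update} $M\otimes\Sigma$ has as states the pairs
$(s,\sigma)$ with $Ms\vDash\pre(\sigma)$. Agent $i$ relates $(s,\sigma)$ to
$(t,\tau)$ iff $sR_it$ and $\sigma\mathsf R_i\tau$. An atom $p$ holds at
$(s,\sigma)$ iff either $\post(\sigma)\vDash p$, or $Ms\vDash p$ and
$\post(\sigma)\nvDash\neg p$.

The action model is \textbf{precondition finite} if its preconditions fall
into finitely many $\Lambda$-equivalence classes. It is \textbf{exhaustive and
deterministic} over $X$ if each $x=Ms\in X$ satisfies $\pre(\sigma)$ for
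exactly one $\sigma\in\Gamma$. In that case, $x\otimes\SG$ denotes
$M\otimes\Sigma$ pointed at $(s,\sigma)$, and $\SG$ is \textbf{closing} over
$X$ if $x\otimes\SG\in X$ for all $x\in X$.

\begin{definition}
A map $\bs f:\bs X\to\bs X$ is \textbf{clean} if, for some precondition finite
$\SG$ that is exhaustive, deterministic and closing over $X$, we have
$x\otimes\SG\in\bs f(\bs x)$ for all $x\in X$.
\end{definition}

Fix such a $\SG$. Let $W\supseteq X$ be the set of all $Mt$ such that, for some
$Ms\in X$, the state $t$ is reachable from $s$ in zero or more steps along the
relations $R_i$. Put $|\psi|=\{Mt\in W:Mt\vDash\psi\}$. By soundness and
necessitation, the theorems of $\Lambda$ hold throughout $W$, so $|\psi|$
depends only on $\bs\psi$.

Call $|\psi|\times A$ a \textbf{rectangle}, for any $\psi\in\mathcal L$ and any
$A\subseteq\Act$. Call a finite union of rectangles \textbf{simple}. Two
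rectangles intersect in a rectangle, and the complement of $|\psi|\times A$ is
$(|\neg\psi|\times\Act)\cup(|\top|\times(\Act\setminus A))$. Hence the simple
sets form a Boolean algebra of subsets of $W\times\Act$.

Describing truth in a product by finitely many pairs of conditions on the
factors is the composition method of Mostowski \cite{Mostowski} and Feferman
and Vaught \cite{FV}. Rabinovich \cite{Rabinovich} develops it for modal logic,
and finite unions of rectangles underlie the tensor products of modal algebras
in \cite{GSS}. For product update, the method takes the following form.

\begin{lemma}\label{lem:rect}
For $\SG$ as fixed above and every $\varphi\in\mathcal L$, the set
\[
\|\varphi\|=\{(Ms,\sigma)\in W\times\Act:
Ms\vDash\pre(\sigma)\text{ and }(M\otimes\Sigma)(s,\sigma)\vDash\varphi\}
\]
is simple.
\end{lemma}

\begin{proof}
By induction on $\varphi$. The set $\|\top\|$ is the union of the rectangles
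$|\psi|\times\{\sigma:\pre(\sigma)\in\bs\psi\}$, one for each of the finitely
many classes $\bs\psi$ of preconditions. The atomic and Boolean cases follow
from
\begin{align*}
\|p\|&=\|\top\|\cap\Bigl(\bigl(|\top|\times\{\sigma:\post(\sigma)\vDash p\}\bigr)
 \cup\bigl(|p|\times\{\sigma:\post(\sigma)\nvDash\neg p\}\bigr)\Bigr),\\
\|\neg\varphi\|&=\|\top\|\setminus\|\varphi\|,\qquad
\|\varphi\wedge\chi\|=\|\varphi\|\cap\|\chi\|.
\end{align*}
Finally, let $\|\varphi\|=\bigcup_{k\le n}|\psi_k|\times A_k$. A pair
$(Ms,\sigma)\in\|\top\|$ lies in $\|\lozenge_i\varphi\|$ iff
$(Mt,\tau)\in\|\varphi\|$ for some $t,\tau$ with $sR_it$ and
$\sigma\mathsf R_i\tau$; here we use that $W$ is closed under successors. This
says that, for some $k$, the state $s$ has an $R_i$-successor satisfying
$\psi_k$ and $\sigma$ has an $\mathsf R_i$-successor in $A_k$. Hence
\[
\|\lozenge_i\varphi\|=\|\top\|\cap
\bigcup_{k\le n}|\lozenge_i\psi_k|\times\mathsf R_i^{-1}[A_k],
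\]
which is simple.\qed
\end{proof}

Continuity follows by keeping the rectangles whose second side meets $\Gamma$:

\begin{proposition}\label{prop:cont}
Every clean map $\bs f:\bs X\to\bs X$ is continuous in the Stone topology.
\end{proposition}

\begin{proof}
Let $\SG$ induce $\bs f$. Given $\varphi$, write
$\|\varphi\|=\bigcup_{k\le n}|\psi_k|\times A_k$ by Lemma~\ref{lem:rect}. Each
$x\in X$ satisfies the precondition of exactly one action in $\Gamma$, so
\begin{equation}\label{eq:proj}
\begin{aligned}
x\otimes\SG\vDash\varphi
&\iff(x,\sigma)\in\|\varphi\|\text{ for some }\sigma\in\Gamma\\
&\iff x\vDash\psi_k\text{ for some $k$ with }A_k\cap\Gamma\neq\emptyset.
\end{aligned}
\end{equation}
Thus $\bs f^{-1}[U_\varphi]=\bigcup\{U_{\psi_k}:A_k\cap\Gamma\neq\emptyset\}$,
which is open.\qed
\end{proof}

A \textbf{topological dynamical system} is a compact metric space together
with a continuous map of that space into itself. We have reached the main
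theorem of \cite{KR17}:

\begin{theorem}[Klein and Rendsvig]\label{thm:main}
Let $\Lambda$ be a compact normal modal logic, sound on $X$, and let the modal
space $\bs X$ be saturated. For every clean map $\bs f$ on $\bs X$ and every
$d\in\mathcal D_{\bs X}$, the pair $(\bs X_d,\bs f)$ is a topological dynamical
system.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:space}, $\bs X_d$ is a compact metric space carrying
the Stone topology. By Proposition~\ref{prop:cont}, $\bs f$ is continuous in
that topology.\qed
\end{proof}

\section{Discussion and Further Directions}\label{sec:disc}

The continuity proof outlined in \cite[Prop.~7]{KR17} has three
stages.\footnote{Our comparison is with that outline and with the preprint of
\cite{KRmetrics} on metrics. We have not checked the proofs in the later
journal versions.} It covers the space by finitely many definable sets of small
diameter, constructs a modulus $\delta(\varphi)$ for every formula, and then
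combines the moduli. Here, these are replaced by Lemma~\ref{lem:rect} and the
two lines of (\ref{eq:proj}), and no metric occurs. As in the original,
continuity requires neither compactness nor saturation. Moreover,
(\ref{eq:proj}) shows that modally equivalent members of $X$ have modally
equivalent updates. That the update descends to the quotient $\bs X$ therefore
needs no separate argument.

\smallskip
The shortest other route we know goes through the reduction axioms of Baltag,
Moss and Solecki \cite{BMS}, extended to postconditions in \cite{vBEK}. That
such axioms yield continuity is ordinary Stone duality, and we claim no credit
for it. Kurz and Palmigiano \cite{KP} give the dual description of update with
finite action models, and Yamada \cite[Lemma~17(3)]{Yamada} uses a reduction to
pass believed public announcements through logical limits. The identities in
Lemma~\ref{lem:rect} are set-theoretic relatives of these axioms. The
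difference lies in the modal case, where the axiom reads
\[
\langle\sigma\rangle\lozenge_i\varphi\;\leftrightarrow\;
\pre(\sigma)\wedge\bigvee_{\sigma\mathsf R_i\tau}
\lozenge_i\langle\tau\rangle\varphi .
\]
If $\sigma$ has infinitely many successors, this is not a formula. To obtain
Theorem~\ref{thm:main} along this route, one defines a translation for each
action, shows simultaneously that each formula has only finitely many
translations up to equivalence, chooses representatives to make the
disjunctions finite, and verifies correctness. With rectangles, the disjunction
over actions becomes the set $\mathsf R_i^{-1}[A_k]$, about which there is
nothing to prove.

Nor can one simply replace the action model by a finite one. Take a chain of
actions $\sigma_0\mathsf R_i\sigma_1\mathsf R_i\cdots$ with
$\Gamma=\{\sigma_0\}$, all preconditions $\top$, and $\post(\sigma_n)=p_n$ for
distinct atoms $p_n$. Applied to a single reflexive state where all atoms are
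false, it makes every $\lozenge_i^np_n$ true. No finite action model does so,
as its postconditions mention only finitely many atoms.

\smallskip
The proof uses little about the updated relations. Suppose each of them is
instead a finite union of relations of the form ``$sR_jt$ and $\sigma Q\tau$'',
with $j\in I$ and $Q$ any relation on actions. In the last step of
Lemma~\ref{lem:rect}, each pair $(j,Q)$ then contributes the rectangles
$|\lozenge_j\psi_k|\times Q^{-1}[A_k]$, and nothing else changes. The
\emph{action-priority update} of Baltag and Smets \cite{BS} has this form when
each agent has one modality for plausibility and one for indistinguishability.
For that language, and for precondition finite, exhaustive, deterministic and
closing action models, it therefore induces maps continuous in the Stone
topology, as conjectured in \cite[Sec.~6]{KR17}. Common knowledge lies outside
the argument: it calls for unions over paths of all lengths, and simple sets
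need not be closed under infinite unions.

\end{document}
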